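\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,lmodern}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\tilde O}
\newcommand{\ucb}{\overline{\mu}}
\newcommand{\lcb}{\underline{\mu}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Learning with Exposure Constraints, Market by Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system that gives a content provider too little exposure may lose that provider for good. Ben-Porat and Torkan modeled this as a contextual bandit in which an arm departs unless it receives a fixed share of every phase of $\tau$ rounds. For short phases, they showed that the worst-case regret is $\tilde\Theta(T^{2/3})$. We ask which markets are actually this hard, where a market consists of the audience shares and the exposure shares. We determine the minimax regret, up to logarithmic factors, for every market satisfying their exploration assumption and every phase length from $\log^2T$ to $T/2$. There are six classes. The classical rate $\sqrt T$ is attainable at all these phase lengths exactly when the exposure shares, excluding the smallest, add up to less than the smallest audience share. On the boundary of this condition, the exponents $4/7$ and $3/5$ appear, and longer phases can make learning polynomially harder. One algorithm attains all the rates without knowing the audience shares.
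\end{abstract}

\section{Introduction}
Content platforms depend on providers who can leave. A blogger whose posts reach too few readers in a month may stop writing, and her readers then lose access to her work. A platform that is still learning its users' tastes must therefore decide how long to support providers whose value is uncertain.

Ben-Porat and Torkan~\cite{BT} introduced a bandit model of this decision. Users of several types arrive at random, time is divided into phases of length $\tau$, and an arm that misses its exposure threshold in a phase departs. For $\tau=O(T^{2/3})$, they obtain regret $\tO(T^{2/3})$ by exploring and then committing, and they construct a market in which this is optimal. For longer phases they give the bounds $\tO(T^{2/3})$ and $\Omega(T/\sqrt\tau)$.

A platform, however, operates in one particular market. It knows its providers' thresholds, and it observes the sizes of its audiences at no cost. Only the utilities are expensive to learn. This raises a question that a worst-case bound cannot answer: \emph{given the thresholds and the audience sizes, how hard is it to learn the utilities?}

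\subsection{Our Contribution}
We answer this question with matching upper and lower bounds (Theorem~\ref{thm:main} and Table~\ref{tab:rates}). The answer is governed by three numbers: the smallest audience share $p$, the largest exposure share $d_1$, and the sum $D$ of all exposure shares except the smallest.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Minimax regret, up to logarithmic factors, for $\log^2T\le\tau\le T/2$.}
\label{tab:rates}
\begin{tabular}{l|l|l}
class & condition & regret\\ \hline
light & $D<p$ & $\sqrt T$\\
crowded & $d_1<p<D$ & $\min\{T^{2/3},\,T/\sqrt\tau\}$\\
heavy & $p\le d_1$ and $p<D$ & $T^{2/3}$\\ \hline
jointly critical & $d_1<p=D$ & $T^{2/3}\tau^{-1/6}+\min\{T^{4/7},\,T/\sqrt\tau\}$\\
singly critical & $d_1=p=D$, not balanced & $T^{2/3}\tau^{-1/6}+\min\{T^{2/3},\,T^{1/2}\tau^{1/4}\}$\\
balanced & two types, two arms, all shares $\frac12$ & $\min\{T^{2/3},\,T^{1/2}\tau^{1/4}\}$
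\end{tabular}
\end{table}

Our first contribution is a sharp criterion. If $\tau=T^x$ with $0<x<1$, then regret $\tO(\sqrt T)$ is possible if and only if $D<p$. In particular, irreversible departures need not affect the regret exponent even when each provider demands a constant fraction of the traffic. The first example of~\cite{BT} is such a market.

Our second contribution is algorithmic. We show how to keep arms viable using the same pulls that explore them. This improves polynomially on $T^{2/3}$ in every market that is not heavy, for a range of phase lengths.

Our third contribution is a set of lower bounds that apply to a prescribed market. They separate three obstacles: the cost of keeping rival providers viable, the cost of testing a replacement for a subsidized provider, and the crowding out of exploration by quotas.

\subsection{Related Work}
The closest work is~\cite{BT}. We use its model, its exploration assumption, and its notion of committed policies. Lemma~\ref{lem:phases} adapts the proof of its Theorem~2, and Proposition~\ref{prop:commit} is a variant of its algorithm. Its lower-bound market is heavy, and Proposition~\ref{prop:edge} generalizes that construction. Mladenov et al.~\cite{Mla} and Huttenlocher et al.~\cite{Hut} study matching with departures when utilities are known. Shao and Fang~\cite{SF} study non-contextual bandits whose arms leave after being neglected for too long.

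A second line of work makes the constraints mandatory. Examples are minimum pull rates~\cite{Pat}, minimum revenues~\cite{Bau,BY}, and sliding-window constraints~\cite{Hos}. There the benchmark obeys the same constraints as the learner. Here the benchmark chooses which providers to keep, and the learner has to discover that choice.

Our question is in the spirit of the classification of partial monitoring games~\cite{Bar}. Some of our rates are known in other models. Jiang, Tang and Zhang~\cite{JTZ} obtain $T/\sqrt N$, $T^{2/3}$ and $\sqrt T$ when a commitment is imposed at time $N$ and the rewards then shift. The exponent $4/7$ arises with three batches~\cite{Per} and under switching budgets~\cite{SX}, although our model restricts neither batches nor switches. We also use the standard ideas of successive elimination~\cite{EMM}, optimism~\cite{ACF}, and the simulation lemma~\cite{KS}.

\section{Model}
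We recall the model of~\cite{BT}. There are arms $K=[k]$ and user types $U=[n]$, with $n,k\ge2$. In each round $t\le T$, a type $u_t$ is drawn independently from a distribution $P$ with positive entries. The algorithm sees $u_t$, pulls an arm $a_t$, and receives an independent utility in $[0,1]$, drawn from a distribution that depends on $(u_t,a_t)$ and has mean $\mu_{u_t,a_t}$.

\subsection{Exposure Constraints}
The rounds are grouped into phases of length $\tau$. Arm $a$ has a known threshold $\delta_a=d_a\tau$. If it is pulled fewer than $\delta_a$ times in a phase, it departs at the end of that phase, and all later pulls of it yield zero. An arm that has not departed is \emph{viable}.

A \emph{market} is a pair $(P,d)$. We write $d(Z)=\sum_{a\in Z}d_a$ and label the types and arms so that
\[
p:=P_1=\min_uP_u,\qquad d_1\ge\dots\ge d_k,\qquad D:=d_1+\dots+d_{k-1}.
\]
Users of type $1$ are \emph{rare} and all others are \emph{common}. Note that $p\le1/2$.

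\subsection{Subsidy and Exploration}
The following examples give intuition for Table~\ref{tab:rates}. In all of them $P=(\frac12,\frac12)$.

\begin{example}
Let $d=(0.4,0.4)$, a light market. While an arm might be the best for some type, that type alone can fill its quota and still have users left for exploration. Once an arm is known to be the best for no type, it may leave.
\end{example}

\begin{example}
Let $d=(0.3,0.3,0)$, a crowded market. Suppose arms $1$ and $2$ compete for type $1$, while type $2$ likes only arm $3$. Either rival can be kept for free, but keeping both costs about $0.1\tau$ per phase. The system must choose after one phase or pay for the delay.
\end{example}

\begin{example}
Let $d=(0.6,0.1)$, a heavy market, and suppose only type $1$ likes arm $1$. To decide whether arm $1$ deserves its subsidy, the system must learn how much type $1$ likes arm $2$. Each such trial takes a pull from arm $1$ and so increases the subsidy. This is true however long the phase is.
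\end{example}

\subsection{Parametric Assumptions}
The market is fixed and $T$ is large. Constants in $O$, $\Omega$ and $\Theta$ depend only on the market, and $\tO$ also hides powers of $\log T$. The first assumption is Assumption~1 of~\cite{BT}.

\begin{assumption}\label{as:gamma}
There is $\gamma>0$ with $\sum_a\max(d_a,\gamma)\le1$.
\end{assumption}

\begin{assumption}\label{as:tau}
The numbers $T/\tau$ and $d_a\tau$ are integers, and $\log^2T\le\tau\le T/2$.
\end{assumption}

\subsection{Regret}
Let $\OPT$ be the best online policy that knows $P$ and $\mu$. The \emph{regret} of an algorithm is the expected total utility of $\OPT$ minus its own. The \emph{minimax regret} $R^\star$ of a market is the infimum over algorithms of the supremum of the regret over utility distributions. The algorithms in this infimum may know $P$.

\begin{theorem}\label{thm:main}
Fix a market satisfying Assumption~\ref{as:gamma}, and let $F(T,\tau)$ be its entry in Table~\ref{tab:rates}. Uniformly over $\tau$ satisfying Assumption~\ref{as:tau},
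\[
R^\star=\Omega(F(T,\tau))\qquad\text{and}\qquad R^\star=\tO(F(T,\tau)).
\]
The upper bound is attained by a single algorithm that does not know $P$.
\end{theorem}

Section~\ref{sec:learn} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. We write $\mu_u^\star=\max_a\mu_{u,a}$ and call $\mu^\star_u-\mu_{u,a}$ the \emph{gap} of $a$ for $u$. The \emph{loss} of a policy is $T\sum_uP_u\mu^\star_u$ minus its expected total utility. Regret never exceeds loss.

\section{Stochastic Optimization}
This section collects facts about the problem with known parameters. The lemmas are proved in the appendix.

\subsection{Committed Policies}
A policy for one phase is \emph{committed} to $Z\subseteq K$ if it pulls only arms of $Z$ and always meets all their thresholds. Let $W(Z)$ be the largest expected phase reward of such a policy, with $W(\emptyset)=0$. Let $W^\star=\max_ZW(Z)$, and call $Z$ \emph{optimal} if $W(Z)=W^\star$. Let $K_j$ be the set of arms viable in phase $j$.

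\begin{lemma}\label{lem:phases}
$\OPT$ earns at most $(T/\tau)W^\star+k\tau$. Every algorithm has regret at least $\sum_j\E[W^\star-W(K_j)]-k\tau$.
\end{lemma}

We will use one simple committed policy several times. Assign each type to one of two arms $a,b$. The \emph{capped policy} gives every user the assigned arm, except that $a$ is pulled at most $\tau-\delta_b$ times and $b$ at most $\tau-\delta_a$ times. Any overflow goes to the other arm.

\begin{observation}\label{obs:cap}
The capped policy is committed to $\{a,b\}$. If $n_a$ arriving users are assigned to $a$, exactly $(\delta_a-n_a)_+$ users overflow to $a$, and likewise for $b$. If $\E n_a\ge\delta_a$ and $\E n_b\ge\delta_b$, the expected overflow is at most $\sqrt\tau$, because both counts have variance at most $\tau/4$.
\end{observation}

The next lemma lets us plan with an estimate of $P$. A \emph{state} consists of the round, the viable arms, and the pull counts in the current phase.

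\begin{lemma}\label{lem:plug}
Let $V(P,\mu)$ be the optimal expected reward of $\ell$ rounds from a given state, with or without a commitment requirement. Then $|V(P,\mu)-V(P',\mu)|\le\ell\|P-P'\|_1$. Moreover, when users are drawn from $P$, the dynamic programming policy for $(P',\mu)$ earns at least $V(P',\mu)-\ell\|P-P'\|_1$.
\end{lemma}

\subsection{The Warm-Up Schedule}
By Assumption~\ref{as:gamma}, there are integers $m_a\ge\max(\delta_a,\gamma\tau/2)$ that sum to $\tau$. The \emph{warm-up schedule} ignores the users and pulls arm $a$ exactly $m_a$ times per phase. It gives the $i$th pull of $a$ the deadline $i\tau/m_a$ and performs pulls in order of deadline. At most $r$ pulls have deadline at most $r$, so the first $r$ rounds of a phase contain at least $\lfloor rm_a/\tau\rfloor$ pulls of $a$.

A \emph{warm-up of size $s$} follows this schedule for $\lceil s\rceil$ rounds and, if $\lceil s\rceil>\tau/2$, continues to the end of the current phase. It lasts $O(s)$ rounds and keeps all arms viable. It ends either at a phase boundary or in the first half of the first phase.

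\begin{lemma}\label{lem:repair}
After a warm-up of size $s$, the optimal expected reward of the remaining rounds is at least the total expected reward of $\OPT$ minus $O(s)$.
\end{lemma}

\section{Learning}\label{sec:learn}

\subsection{Meta Algorithm}
The \emph{clean event} is the event that the following hold for every pair $(u,a)$.
\begin{enumerate}
\item For every $m\le T$, the mean of the first $m$ samples of the pair is within $\sqrt{2\log T/m}$ of $\mu_{u,a}$.
\item In every interval of $r$ rounds, the number of rounds with $(u_t,a_t)=(u,a)$ is within $\sqrt{2r\log T}$ of the sum of the conditional probabilities of these events given the past.
\end{enumerate}
By the Azuma--Hoeffding inequality, the clean event fails with probability $O(T^{-2})$. Its failure thus adds $o(1)$ to the regret, and we assume from now on that it holds. The empirical type distribution after $t$ rounds then satisfies $\|\hat P-P\|_1\le e(t):=nk\sqrt{2\log T/t}$.

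Let $[\lcb_{u,a},\ucb_{u,a}]$ be the intersection of $[0,1]$ with all confidence intervals from item~1 obtained so far. Arm $a$ is \emph{plausible} for $u$ if $\ucb_{u,a}\ge\max_b\lcb_{u,b}$. The set of plausible arms only shrinks and always contains the best arm. If all its members have $m$ samples, they all have gap $\tO(m^{-1/2})$.

The meta algorithm follows the warm-up schedule for $\lceil\sqrt T\rceil$ rounds and computes $\hat p=\min_u\hat P_u$. It compares $\hat p$ with $d_1$ and $D$, treating differences of at most $T^{-1/5}$ as equalities. Since $|\hat p-p|=\tO(T^{-1/4})$, it identifies the class of the market when $T$ is large. It also obtains $q=\hat p-T^{-1/5}$, which satisfies $p-o(1)\le q\le p$. It then continues with the first applicable procedure in this list:
\begin{enumerate}
\item \textsc{Host}, if $D<p$;
\item \textsc{Duel}, if $d_1<p=D$ and $\tau\le T^{6/7}$;
\item \textsc{Select}, if $d_1<p$ and $\tau>T^{2/3}$;
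\item \textsc{Divert}, if $d_1=p=D$ and $\tau\le T^{2/3}$;
\item \textsc{Commit}.
\end{enumerate}
Each procedure starts with at least $\lceil\sqrt T\rceil$ rounds of the warm-up schedule, so no restart is needed. Propositions~\ref{prop:commit}--\ref{prop:divert} below give all the upper bounds of Theorem~\ref{thm:main}.

\subsection{Two Ways to Commit}
\textsc{Commit} performs a warm-up of size $T^{2/3}$. It then follows the optimal policy for the remaining rounds, computed from the current state with the empirical estimates $(\hat P,\hat\mu)$.

\begin{proposition}\label{prop:commit}
In every market, \textsc{Commit} has regret $\tO(T^{2/3})$.
\end{proposition}
\begin{proof}
Every pair has $\Omega(T^{2/3})$ samples, so $\|\hat P-P\|_1$ and $\|\hat\mu-\mu\|_\infty$ are $\tO(T^{-1/3})$. Replacing $\mu$ by $\hat\mu$ changes the value of any policy by at most $T\|\hat\mu-\mu\|_\infty$. Together with Lemma~\ref{lem:plug}, this shows that the chosen policy is within $\tO(T^{2/3})$ of the best continuation. Lemma~\ref{lem:repair} completes the proof.
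\end{proof}

\textsc{Select} performs a warm-up of size $\sqrt T$. Until round $\lfloor\lambda\tau\rfloor$, where $\lambda=(1-d_1/q)/2$, it gives each user a uniformly random plausible arm. It then fixes one plausible arm for each type and uses it forever.

\begin{proposition}\label{prop:select}
If $d_1<p$ and $\tau>T^{2/3}$, then \textsc{Select} has loss $\tO(T/\sqrt\tau)$.
\end{proposition}
\begin{proof}
In each round $t$ with $\sqrt T\le t\le\lambda\tau$, every plausible pair has $\Omega(t)$ samples and hence gap $\tO(t^{-1/2})$. The loss before the selection is therefore $\tO(\sqrt T)$, and the selected arms have gap $\tO(\tau^{-1/2})$. In every phase, including the first, each selected arm receives at least
\[
p(1-\lambda)\tau-\tO(\sqrt\tau)\ge\tfrac12(q+d_1)\tau-\tO(\sqrt\tau)>\delta_1
\]
pulls. So the selected arms never depart.
\end{proof}

\subsection{Hosting}
Suppose each type $u$ has a nonempty set $A_u$ of arms under consideration, and let $Z=\bigcup_uA_u$. Give every $a\in Z$ a \emph{host}, namely a type $u$ with $a\in A_u$. We can arrange that no type hosts all $k$ arms: if one does, take another type $u'$ and move an arm of $A_{u'}$ to it. The arms hosted by any one type then have total share at most $D$. This is the origin of the quantity $D$.

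The \emph{hosting rule} has a positive parameter $p'\in[D,p]$. For a user of type $u$, it pulls each arm $a$ hosted by $u$ with probability $d_a/p'$, and it spreads the remaining probability uniformly over $A_u$. Averaged over the arriving type, each $a\in Z$ is pulled with probability at least $d_a$. A small additional margin keeps it viable.

\begin{lemma}\label{lem:survive}
Let $Z_t$ be a decreasing sequence of arm sets. Suppose that in every round $t$ after a warm-up, each $a\in Z_t$ is pulled with conditional probability at least $d_a+\Omega(\log T/\sqrt\tau)$. Then, on the clean event, all arms of $Z_t$ are viable in round $t$.
\end{lemma}

The proof appears in the appendix. \textsc{Host} performs a warm-up of size $\sqrt T$. In every later round, it applies the hosting rule with parameter $q$ to the current sets of plausible arms.

\begin{proposition}\label{prop:host}
If $D<p$, then \textsc{Host} has loss $\tO(\sqrt T)$.
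\end{proposition}
\begin{proof}
Each type spreads probability at least $1-D/q=\Omega(1)$ uniformly over its plausible arms. Hence each $a\in Z$ is pulled with probability $d_a+\Omega(1)$, and it is viable by Lemma~\ref{lem:survive}. Also, in every round $t$ after the warm-up, each plausible pair has $\Omega(t)$ samples and thus gap $\tO(t^{-1/2})$. Only plausible pairs are played, so summing over $t$ gives the claim.
\end{proof}

When $D=p$, quotas may use up all the users of a type. That type can still compare two of the arms it hosts, and discarding one of them frees some of its users. \textsc{Duel} is built on this observation. Let
\[
f=T^{2/3}\tau^{-1/6}+T^{4/7},\qquad L=\lceil T^2/f^2\rceil,\qquad\rho=\frac{\log T}{2\sqrt\tau}\le\frac12.
\]
\textsc{Duel} performs a warm-up of size $f$ and initializes $A_u$ to the plausible arms. It then runs $k-1$ stages of $L$ rounds, keeping the sets and hosts fixed within a stage.
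\begin{enumerate}
\item In each round, with probability $1-\rho$ it applies the hosting rule with parameter $D$. Otherwise it draws $a\in Z$ with probability $d_a+(1-d(Z))/|Z|$.
\item At the end of a stage, each type $u$ with $|A_u|\ge2$ takes the two arms to which its hosting rule gave the highest probabilities. It removes from $A_u$ the one with the lower empirical mean for $u$.
\end{enumerate}
After the last stage, each type is served by the single arm left in its set.

\begin{proposition}\label{prop:duel}
If $d_1<p=D$, then \textsc{Duel} has loss $\tO(T^{2/3}\tau^{-1/6}+T^{4/7})$.
\end{proposition}
\begin{proof}
We have $d(K)=D+d_k<2p\le1$. So during the stages each $a\in Z$ is pulled with probability $d_a+\Omega(\rho)$, and afterward with probability at least $p>d_1$. By Lemma~\ref{lem:survive}, only viable arms are pulled.

Fix a stage and a type $u$ with $|A_u|\ge2$. If $u$ hosts two arms with positive thresholds, it gives each probability $\Omega(1)$. Otherwise it spreads probability at least $1-d_1/p$ over $A_u$. In both cases the two compared arms get $\Omega(L)$ samples from $u$, so the removal raises the smallest gap in $A_u$ by $\tO(L^{-1/2})$. The smallest gap is initially zero. Hence the final arm has gap $\tO(f/T)$, and the loss after the stages is $\tO(f)$.

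The warm-up costs $O(f)$ and leaves only arms of gap $\tO(f^{-1/2})$ in $A_u$. The stages therefore cost
\[
\tO\big(L(f^{-1/2}+\tau^{-1/2})\big)=\tO\big(T^2f^{-5/2}+T^2f^{-2}\tau^{-1/2}\big)=\tO(f).\qedhere
\]
\end{proof}

\subsection{Diverting Surplus Pulls}
Now let $d_1=p=D$. Here $\OPT$ itself may have loss of order $T/\sqrt\tau$, which exceeds our target. We must therefore track its subsidies closely.

In such a market, either $k=2$ or $d_2=\dots=d_k=0$. Call an arm $a$ \emph{removable} if $k=2$ or $a=1$. Without a removable arm $a$ the constraints are vacuous, so
\[
W(K\setminus\{a\})=\tau\sum_uP_u\max_{b\ne a}\mu_{u,b}.
\]
Let $\sigma=1/(D\sqrt\tau)$ and $h=\lceil\sqrt\tau\rceil$. Let $B=T/\tau$ in the balanced market and $B=\lceil T^{2/3}\tau^{-1/6}\rceil$ otherwise. \textsc{Divert} follows the warm-up schedule for $j_0=\lceil\sqrt T/\tau\rceil$ phases. It handles each later phase $j$ as follows, using the estimates available at the start of the phase and $e_j=e((j-1)\tau)$.
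\begin{enumerate}
\item Compute the optimal policy $\pi_j$ committed to $K$ for the parameters $(\hat P,\ucb)$, and its value $\overline W_j$. Call $b$ a \emph{candidate} for $u$ if $\ucb_{u,b}\ge\max_c\lcb_{u,c}-\sigma$.
\item Test whether some removable $a$ satisfies
\begin{equation}\label{eq:test}
\tau\sum_u\hat P_u\max_{b\ne a}\lcb_{u,b}>\overline W_j+2\tau e_j.
\end{equation}
If so, run UCB on $K\setminus\{a\}$, separately for each type, until round $T$.
\item Otherwise simulate $\pi_j$ on the arriving users and pull its proposal $b_t$, with one exception. Suppose that $j\le B$, that $b_t$ has already received at least $\delta_{b_t}$ actual pulls in this phase, and that some candidate for $u_t$ has served fewer than $h$ users of type $u_t$ in this phase. Then \emph{divert} the pull to that candidate.
\end{enumerate}
An arm loses pulls only after meeting its threshold, so no arm departs before the test succeeds. In the balanced market, $\pi_j$ proposes each arm exactly $\tau/2$ times, so no pull is ever diverted. The next two lemmas are proved in the appendix.

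\begin{lemma}\label{lem:structure}
Either $K$ or some $K\setminus\{a\}$ with $a$ removable is optimal. For removable $a$:
\begin{enumerate}
\item if $W(K\setminus\{a\})>W(K)$, then $K\setminus\{a\}$ is optimal;
\item if $K\setminus\{a\}$ is optimal, then each type's best arm in $K\setminus\{a\}$ has gap at most $\sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:samples}
With probability $1-O(1/T)$, whenever Step~1 is executed in a phase $j$, every candidate pair has $\Omega(\sqrt\tau\min\{j,B\})$ samples.
\end{lemma}

\begin{proposition}\label{prop:divert}
Let $\tau\le T^{2/3}$. \textsc{Divert} has regret $\tO(T^{2/3}\tau^{-1/6}+T^{1/2}\tau^{1/4})$ in singly critical markets and $\tO(T^{1/2}\tau^{1/4})$ in the balanced market.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:phases}, it suffices to bound the total shortfall of the phase rewards from $W^\star$. The term $k\tau$ and the warm-up add $O(\tau+\sqrt T)=O(T^{1/2}\tau^{1/4})$.

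Condition on a history before phase $j$ that has violated neither the clean event nor Lemma~\ref{lem:samples}. All candidate pairs then have confidence intervals of width at most $w_j=\tO((\sqrt\tau\min\{j,B\})^{-1/2})$. The definition of a candidate gives three facts. Every arm of gap at most $\sigma$ is a candidate. Every candidate has gap at most $\sigma+2w_j$. Every arm $b$, candidate or not, satisfies $\ucb_{u,b}\le\mu_u^\star+w_j$.

Optimism and Lemma~\ref{lem:plug} give $W(K)\le\overline W_j+\tau e_j$. If \eqref{eq:test} holds, it follows that $W(K\setminus\{a\})>W(K)$. Then $K\setminus\{a\}$ is optimal by Lemma~\ref{lem:structure}, and the remaining shortfall is the regret of UCB, which is $\tO(\sqrt T)$~\cite{ACF}.

Suppose instead that the test fails. We claim that
\[
W^\star\le\overline W_j+\tau(3e_j+w_j).
\]
This is immediate if $K$ is optimal. Otherwise some $K\setminus\{a\}$ with $a$ removable is optimal, and each type's best arm in it is a candidate. The left side of \eqref{eq:test} is then at least $W^\star-\tau(e_j+w_j)$, which proves the claim.

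By Lemma~\ref{lem:plug}, the proposals of phase $j$ satisfy $\E\sum_t\ucb_{u_t,b_t}\ge\overline W_j-\tau e_j$. So the shortfall of the phase is at most
\[
\tau(4e_j+w_j)+\E\sum_t(\ucb_{u_t,b_t}-\mu_{u_t,a_t}).
\]
A diverted round contributes at most $\sigma+3w_j$ to this sum. There are at most $nkhB$ diverted rounds in total, and $nkhB\sigma=O(B)$. An undiverted round contributes $\tO(m^{-1/2})$, where $m$ is the number of samples of the pulled pair at the start of the phase. The warm-up ensures $m=\Omega(\tau)$, so this count grows by at most a constant factor during a phase. Hence the undiverted rounds contribute $\tO(\sqrt T)$ in total.

Finally, $\sum_j\tau e_j=\tO(\sqrt T)$ and
\[
\sum_j\tau w_j=\tO\big(T^{1/2}\tau^{1/4}+T(B\sqrt\tau)^{-1/2}\big).
\]
Substituting $B$ gives both bounds, since the term $O(B)$ is absent in the balanced market.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
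Every market has $R^\star=\Omega(\sqrt T)$. Indeed, if all types have the same utilities, then $\OPT$ always pulls the best arm, and the $\Omega(\sqrt T)$ minimax bound for stochastic bandits applies~\cite{ACFS}.

Each proof below shows $R^\star=\Omega(f)$ by contradiction. We take a sequence of admissible pairs $(T,\tau)$ with $T\to\infty$, and algorithms whose worst-case regret $R$ is $o(f)$. By the previous paragraph, $\sqrt T=O(R)=o(f)$. All limits are along this sequence, and all utilities are Bernoulli. We use the following standard fact, whose short proof is in the appendix.

\begin{lemma}\label{lem:info}
Let two instances differ in a single pair, whose two means lie in $[\frac14,\frac34]$ and differ by at most $2\eps$. Let $E$ be an event determined by the first $t$ rounds, on which the pair is sampled at most $m$ times in those rounds. Then the probabilities of $E$ in the two instances differ by $O(\eps\sqrt m)$.
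\end{lemma}

Proposition~\ref{prop:rivals} covers crowded and jointly critical markets. Proposition~\ref{prop:replace} covers the balanced market, the singly critical markets (which all satisfy $d_1+d_k<1$), and heavy markets with $d_1>p$. Proposition~\ref{prop:edge} covers the remaining heavy markets. Together they complete the proof of Theorem~\ref{thm:main}.

\subsection{Keeping Rivals Viable}
\begin{proposition}\label{prop:rivals}
Let $d_1<p$. Then $R^\star=\Omega(f)$ in each of these cases:
\begin{enumerate}
\item[(a)] $D>p$ and $f=\min\{T^{2/3},T/\sqrt\tau\}$;
\item[(b)] $D=p$ and $f=T^{2/3}\tau^{-1/6}$;
\item[(c)] $D=p$ and $f=\min\{T^{4/7},T/\sqrt\tau\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\eps$ with $R=o(\eps T)$ and $\eps T=o(f)$. In all cases $f\le T/\sqrt\tau$, so there is a positive multiple $t$ of $\tau$ with $t=\Theta(T^2/f^2)$. Note that $t=o(T)$ and $\eps\sqrt t\to0$.

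Call arms $1,\dots,k-1$ \emph{rivals}. In instance $I_0$, common users get $1$ from arm $k$ and $0$ from the rivals, while rare users have mean $\frac12$ from every arm. For a rival $a$, instance $I_a$ raises $\mu_{1,a}$ by $\eps$. Subscripts on $\Pr$ and $\E$ indicate the instance.

In $I_0$, $\OPT$ has zero loss. In $I_a$, consider serving rare users by $a$ and common users by $k$. Since $d_1<p\le1-p$, both arms stay viable except with probability $Te^{-\Omega(\tau)}$. So $\OPT$ has loss $o(1)$.

In $I_a$, losing arm $a$ by the end of round $t$ costs $\eps p(T-t)$ in expectation, so this has probability $o(1)$. By Lemma~\ref{lem:info}, the same holds in $I_0$. Hence the event $E$ that all rivals are viable after round $t$ has $\Pr_0(E)\to1$.

Let $N_j$ count the rare users in phase $j$. Let $M$ count the common users served by rivals in the first $t$ rounds. Then
\[
\E_0M\le R,\qquad\text{and}\qquad M\ge\sum_{j\le t/\tau}(D\tau-N_j)_+\ \text{ on }E.
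\]
In case (a), $D\tau-N_j\ge(D-p)\tau/2$ with probability tending to one. Thus $R=\Omega(t)=\Omega(f)$, a contradiction. In case (b), the central limit theorem gives $D\tau-N_j\ge\sqrt\tau$ with probability $\Omega(1)$, also after intersecting with $E$. Thus $R=\Omega(t/\sqrt\tau)=\Omega(f)$, again a contradiction.

For case (c), let $N$ count the rare users in the first $t$ rounds, and let $X$ count those given arm $k$. On $E$ the rivals receive at least $pt$ pulls in these rounds, so $X\le N-pt+M$. Therefore $\E_0[X\mathbf 1_E]\le\sqrt t+R=o(f)$, and there is $m=o(f)$ with $\Pr_0(X\le m)\to1$.

Let $I_k$ be obtained from $I_0$ by raising $\mu_{1,k}$ by $f^{-1/2}$. Lemma~\ref{lem:info} gives $\Pr_k(X\le m)\to1$. Since $f\le T^{4/7}$, we have $t=\Omega(f^{3/2})$, and in particular $m=o(t)$. In $I_k$, $\OPT$ has zero loss, so
\[
R\ge f^{-1/2}\,\E_k[N-X]=\Omega(tf^{-1/2})=\Omega(f).
\]
This is a contradiction.
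\end{proof}

\subsection{Testing a Replacement}
\begin{proposition}\label{prop:replace}
$R^\star=\Omega(f)$ in each of these cases:
\begin{enumerate}
\item[(a)] $d_1>p$ and $f=T^{2/3}$;
\item[(b)] $d_1=p$ and $f=\min\{T^{2/3},T^{1/2}\tau^{1/4}\}$;
\item[(c)] $d_1=p$, $d_1+d_k<1$ and $f=T^{2/3}\tau^{-1/6}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\eps$ with $R=o(\eps T)$ and $\eps T=o(f)$. We give arm $1$ an advantage $g$ that exactly pays for its subsidy. Let $\beta=p/4$ and $N\sim\mathrm{Bin}(\tau,p)$, and define $g$ by
\[
\E\,G(N)=0,\qquad\text{where}\quad G(x)=g\min\{x,\tau-\delta_k\}-\beta(\delta_1-x)_+.
\]
Since $p\tau\le\delta_1\le\tau-\delta_k$, we have $g=\beta(d_1-p)/p+O(\tau^{-1/2})$. If $d_1=p$, then $g=\Theta(\tau^{-1/2})$.

In instances $I_\pm$, common users have mean $\beta$ from arm $k$. Rare users have $\mu_{1,1}=\frac12+g$ and $\mu_{1,k}=\frac12\mp\eps$. All other means are zero. The \emph{gain} of a policy is its expected reward minus that of always pulling arm $k$.

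\paragraph{The gain of any algorithm.}
Let $J$ be the last phase that starts with both $1$ and $k$ viable. In phase $j$, let $N_j$ count the rare users, let $X_j$ count those given arm $k$, and put $Y_j=N_j-X_j$. Let $M_j$ count the common users not given arm $k$.

A phase $j\le J$ contributes at most $(g\pm\eps)Y_j-\beta M_j$ to the gain. Later phases contribute at most zero in expectation. This is clear if arm $1$ has departed. If arm $k$ has departed, a round contributes at most $p(g+\eps)-\beta(1-p)=-\beta(1-d_1)+o(1)<0$.

For $j<J$ both thresholds are met, so $M_j\ge(\delta_1-Y_j)_+$ and $Y_j\le\tau-\delta_k$. Put $S_j=(N_j-\delta_1)_+$ and $S'_j=(N_j-\tau+\delta_k)_+$. The identity $(x+X)_+=x_++(X-(-x)_+)_+$, valid for $X\ge0$, gives
\[
gY_j-\beta M_j\le G(N_j)-C_j,\qquad C_j:=\beta(X_j-S_j)_++g(X_j-S_j')_+.
\]
The event $\{J\ge j\}$ is determined before phase $j$, so $\E\sum_{j\le J}G(N_j)=0$. As $G$ is $1$-Lipschitz,
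\[
\E|G(N_J)|\le\Big(\sum_j\E\,G(N_j)^2\Big)^{1/2}\le\sqrt T,
\]
and similarly $\E N_J\le p\tau+\sqrt T$. With $C=\sum_{j<J}C_j+gX_J$ and $Y=\sum_{j\le J}Y_j$, we conclude that
\begin{equation}\label{eq:gain}
\text{gain in }I_\pm\ \le\ gp\tau-\E_\pm C\pm\eps\,\E_\pm Y+O(\sqrt T).
\end{equation}

\paragraph{Instance $I_+$.}
Assign rare users to arm $1$ and common users to arm $k$. Use the capped policy in all phases but the last, and remove the caps in the last. By Observation~\ref{obs:cap} and the choice of $g$, this gains
\[
(T/\tau-1)\,\eps\,\E\min\{N,\tau-\delta_k\}+(g+\eps)p\tau=gp\tau+\eps pT-o(\eps T).
\]
Compare this with \eqref{eq:gain}, using $\E Y\le p\tau\,\E J\le pT$. We get $\E_+C=o(\eps T)$ and $\E_+[T-\tau J]=o(T)$.

Fix a multiple $t$ of $\tau$ in $[T/4,T/2]$. The event $E=\{\tau J>t\}$ is determined by the first $t$ rounds, and $\Pr_+(E)\to1$. On $E$, the count $X=\sum_{j\le t/\tau}X_j$ satisfies
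\[
X\le C/\beta+\sum_jS_j\qquad\text{and}\qquad X\le C/g+\sum_jS'_j.
\]
By Hoeffding's inequality, $\E\sum_jS_j=o(1)$ in case (a), and $\E\sum_jS'_j=o(1)$ in cases (a) and (c). In case (b), $\E\sum_jS_j\le T/\sqrt\tau$. So $\E_+[X\mathbf 1_E]$ is $O(\eps T)$ in case (a), $O(\eps T+T/\sqrt\tau)$ in case (b), and $O(\eps T\sqrt\tau)$ in case (c). Each of these is $o(\eps^{-2})$, because $\eps T=o(f)$.

Hence there is $m=o(\eps^{-2})=o(T)$ with $\Pr_+(E,\,X\le m)\to1$. By Lemma~\ref{lem:info}, also $\Pr_-(E,\,X\le m)\to1$.

\paragraph{Instance $I_-$.}
First let $d_1=p$. Then $gp\tau=O(\sqrt\tau)$, and $Y\ge pt/2-m$ with probability tending to one. Since $\OPT$ has nonnegative gain, \eqref{eq:gain} gives $R=\Omega(\eps T)$, a contradiction.

Now let $d_1>p$. Then $g\ge\eps$, so $C+\eps Y\ge\eps\sum_{j\le J}(N_j-S'_j)$. By \eqref{eq:gain}, the algorithm gains at most $gp\tau-\eps p\tau\,\E_-J+O(\sqrt T)$. Using the capped policy in the first phase and only arm $k$ afterward, with arm $1$'s threshold treated as zero, gains $(g-\eps)p\tau-O(\sqrt\tau)$. Therefore
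\[
R\ge\eps p\tau(\E_-J-1)-O(\sqrt T)\ge\eps pt\,{\Pr}_-(E)-O(\sqrt T)=\Omega(\eps T),
\]
which is again a contradiction.
\end{proof}

\begin{proposition}\label{prop:edge}
If $d_1=p<D$, then $R^\star=\Omega(T^{2/3})$.
\end{proposition}

The proof adapts the two-rival construction of~\cite{BT} and appears in the appendix.

\section{Further Analysis}

\subsection{The Role of the Phase Length}
A longer phase gives the system more freedom in meeting the same shares, so one might expect it to reduce regret. It does not always do so. In a singly critical market with $\tau=T^x$, the regret exponent is
\[
\max\Big\{\tfrac23-\tfrac x6,\ \min\big\{\tfrac23,\tfrac12+\tfrac x4\big\}\Big\}.
\]
It falls from $2/3$ to $3/5$ at $x=2/5$ and returns to $2/3$ at $x=2/3$. The reason is that fluctuations in the audience create both shortages, which require subsidy, and surpluses, which permit cheap exploration. Longer phases reduce both.

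Theorem~\ref{thm:main} also explains the two long-phase bounds of~\cite{BT}. For $\tau\ge T^{2/3}$, their lower bound $T/\sqrt\tau$ is the true rate of crowded markets, and their upper bound $T^{2/3}$ is the true rate of heavy markets.

\subsection{Higher Thresholds Can Reduce Regret}
Let $P=(\frac12,\frac12)$ and $\tau=T^{1/5}$. The market with $d=(\frac12,\frac25)$ has regret exponent $19/30$. Raising the second share to $\frac12$ lowers the exponent to $11/20$. In the balanced market, every policy that keeps both arms must send surplus users to the other arm, so these samples are obtained without any extra cost.

\section{Discussion}
We classified markets with exposure constraints by their minimax regret. The main dividing line is whether the smallest audience can support all providers but the least demanding one.

Three questions remain. First, our constants depend on the market, and they deteriorate near the boundaries between classes. Bounds that are uniform in $(P,d)$ would describe the transitions. Second, we assumed $\tau\ge\log^2T$. For shorter phases, large deviations in the arrivals cannot be ignored, and we do not claim that Table~\ref{tab:rates} remains valid. Third, we have not classified markets that violate Assumption~\ref{as:gamma}, such as those in which some provider must leave after the first phase.

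\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:phases}}
Fix an algorithm and its history before phase $j$, with $K_j\neq\emptyset$. Consider the policy that imitates the algorithm in this phase, replacing pulls of departed arms by arbitrary pulls in $K_j$. If the next pull would make it impossible to meet all thresholds of $K_j$, the policy stops imitating and spends the remaining rounds on those thresholds.

This policy is committed to $K_j$. On every run in which the algorithm loses no arm in phase $j$, the imitation never stops. So the expected reward that the algorithm collects on such runs is at most $W(K_j)$. At most $k$ phases end with a departure, and each yields at most $\tau$. The algorithm thus earns at most $\sum_j\E W(K_j)+k\tau$. Applying this to $\OPT$ gives the first claim. The second follows because $\OPT$ earns at least $(T/\tau)W^\star$.\qed

\subsection{Proof of Lemma~\ref{lem:plug}}
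The next state $x\cdot a$ depends only on the current state $x$ and the pulled arm $a$, and the allowed arms depend only on $x$. Let $V'$ be the optimal value function for $(P',\mu)$, and put
\[
\phi_x(u)=\max_{a\text{ allowed}}\{\mu_{u,a}+V'(x\cdot a)\}.
\]
Then $V'(x)=\E_{P'}\phi_x$ and $|\phi_x(u)-\phi_x(u')|\le1$. Hence $|\E_P\phi_x-V'(x)|\le\|P-P'\|_1$.

Every policy satisfies $\mu_{u_t,a_t}+V'(x_{t+1})\le\phi_{x_t}(u_t)$, with equality for the dynamic programming policy of $(P',\mu)$. Take expectations under $P$ and sum over the $\ell$ rounds. Every policy earns at most $V(P',\mu)+\ell\|P-P'\|_1$, and the dynamic programming policy earns at least $V(P',\mu)-\ell\|P-P'\|_1$.\qed

\subsection{Proof of Lemma~\ref{lem:repair}}
Let the warm-up last $r=O(s)$ rounds. If it ends at a phase boundary, run $\OPT$ from its beginning and omit its last $r$ rounds.

Otherwise the warm-up ends inside the first phase. We may assume that $\OPT$ ignores realized utilities. Simulate it on $r$ fictitious users followed by the real ones. Let $v_a$ and $c_a$ be the simulated and actual pull counts in the first phase, and define the \emph{lag}
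\[
\sum_a\big(\min\{v_a,\delta_a\}-c_a\big)_+.
\]
The lag is at most $r$ after the warm-up. When the simulation pulls $b$, we also pull $b$, unless the lag is positive and $c_b\ge\delta_b$. In that case we pull an arm whose term in the lag is positive. Copying never increases the lag and each deviation decreases it, so we deviate at most $r$ times.

Suppose the lag is positive at the end of the phase. Then it was positive ever since the warm-up, so each later pull went to an arm with $c_a<\delta_a$. Thus $c_a\le m_a$ for all $a$. Both sides sum to $\tau$, so $c_a=m_a\ge\delta_a$ for all $a$, and the lag is zero after all.

Every arm that the simulation keeps is therefore viable after the first phase, and we copy the simulation from then on. We lose at most $2r$ in total.\qed

\subsection{Proof of Lemma~\ref{lem:survive}}
Let $a\in Z_t$, and consider a phase that ended before round $t$. If it lies inside the warm-up, then $a$ met its threshold. Otherwise it contains $r\le\tau/2$ warm-up rounds, in which $a$ received at least $d_ar-1$ pulls. In the other rounds, the clean event gives $a$ at least
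\[
d_a(\tau-r)+\Omega(\sqrt\tau\log T)-n\sqrt{2\tau\log T}
\]
pulls. For large $T$, the total exceeds $d_a\tau$.\qed

\subsection{Proof of Lemma~\ref{lem:structure}}
If $k\ge3$, adding an arm with zero threshold to a set never lowers $W$. So $K$ or $K\setminus\{1\}$ is optimal, which gives the opening claim and item~1.

If $k=2$, the opening claim lists all nonempty sets. The warm-up schedule is committed to $K$, and its value is a convex combination of $W(\{1\})$ and $W(\{2\})$. So at most one singleton has value above $W(K)$, which gives item~1.

For item~2, assign each type to one of its best arms. Every assigned arm has an audience share of at least $p=d_1$. We claim that $W^\star\ge\tau\sum_uP_u\mu_u^\star-\sqrt\tau$. If all types or no types are assigned to arm $1$, following the assignment is already a committed policy. Otherwise use Observation~\ref{obs:cap}, treating arms $2,\dots,k$ as one arm with threshold zero when $k\ge3$. Consequently, if $K\setminus\{a\}$ is optimal, then
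\[
\sum_uP_u\big(\mu_u^\star-\max_{b\ne a}\mu_{u,b}\big)\le\tau^{-1/2}.
\]
Each term is nonnegative and $P_u\ge p=D$, so item~2 follows.\qed

\subsection{Proof of Lemma~\ref{lem:samples}}
Call a phase \emph{rich} for $u$ if at least $p\tau+kh$ users of type $u$ arrive. Consider a rich phase $i\le B$ in which Step~3 is executed. We claim that every candidate for $u$ serves at least $h$ users of type $u$.

Suppose that some candidate $b$ serves fewer. Then each user of type $u$ was either diverted or given an arm that had not yet met its threshold. So each arm $a\ne b$ serves at most $\delta_a+h$ such users. Their total number is less than $\sum_{a\ne b}\delta_a+kh\le p\tau+kh$, a contradiction.

Phases are rich for $u$ independently, each with probability at least a constant $c>0$ by the central limit theorem. By a Chernoff bound and a union bound, with probability $1-O(1/T)$, for all $u$ and $i$ the first $i$ phases after the warm-up include at least $ci/2-O(\log T)$ rich ones.

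Candidate sets only shrink, so a current candidate pair gained $h$ samples in each earlier rich phase numbered from $j_0+1$ to $B$. On the clean event it also gained $\Omega(j_0\tau)=\Omega(\sqrt\tau(j_0+\log T))$ samples in the warm-up, since $\sqrt\tau\ge\log T$. Together these give $\Omega(\sqrt\tau\min\{j,B\})$ samples.\qed

\subsection{Proof of Lemma~\ref{lem:info}}
Draw the utilities of each pair in advance. Whether $E$ occurs is a function of the first $m$ draws for the distinguished pair and of randomness that has the same law in both instances. The Kullback--Leibler divergence between the two laws of these $m$ draws is $O(m\eps^2)$. Pinsker's inequality gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:edge}}
Here $k\ge3$ and $0<d_2\le p$. Suppose $R=o(T^{2/3})$. Proposition~\ref{prop:replace}(b) forces $\tau=o(T^{2/3})$. Choose $\eps=o(T^{-1/3})$ with $R+\tau=o(\eps T)$.

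Let common users get $1$ from arm $k$. Let $\mu_{1,1}=\frac12+g$ and $\mu_{1,2}=\frac12+\eta$, where $|\eta|\le\eps$. All other means are zero. By Observation~\ref{obs:cap}, for $b\in\{1,2\}$,
\[
0\le\tau(1-p+p\mu_{1,b})-W(\{b,k\})\le\sqrt\tau.
\]
By continuity, we can fix $g$ with $|g|=O(\tau^{-1/2})$ so that $W(\{1,k\})=W(\{2,k\})$ at $\eta=0$. The display also shows that an optimal policy for $\{2,k\}$ gives arm $2$ to $p\tau-O(\sqrt\tau)$ rare users in expectation. So $W(\{2,k\})$ increases in $\eta$ with slope at least $p\tau/2$.

Let $I_1$ have $\eta=-\eps$ and let $I_2$ have $\eta=\eps$. In $I_b$, two facts hold.
\begin{enumerate}
\item If $\{1,2\}\subseteq Z$, then $W^\star-W(Z)=\Omega(\tau)$. Indeed, arms $1$ and $2$ need $(p+d_2)\tau$ pulls, so in expectation at least $d_2\tau$ common users get nothing.
\item If $b\notin Z$, then $W^\star-W(Z)\ge\eps p\tau/2$. If $Z\supseteq\{3-b,k\}$, its other arms are worthless, so $W(Z)\le W(\{3-b,k\})$. Otherwise all rare users or all common users get nothing.
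\end{enumerate}

Let $t=\Theta(\eps T)$ be a multiple of $\tau$, and apply Lemma~\ref{lem:phases}. By the first fact, in either instance both arms $1$ and $2$ are viable after round $t$ with probability $o(1)$. By the second, in $I_b$ arm $b$ is viable after round $t$ with probability $1-o(1)$. So arm $1$ is viable after round $t$ with probability $1-o(1)$ in $I_1$ and $o(1)$ in $I_2$. Since $\eps\sqrt t=O(\sqrt{\eps^3T})\to0$, this contradicts Lemma~\ref{lem:info}.\qed

\end{document}
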